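# A Short Proof of the Error Bounds for Non-Convex Penalized Precision Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem from which Poignard and Asai (2021) deduce their error bounds for sparse structural vector autoregressions. It controls the $\ell_1$ and $\ell_2$ errors of every stationary point of a penalized criterion under restricted strong convexity. We give a short, self-contained proof that sums one scalar inequality over the coordinates and maximizes two quadratics. Under the same hypotheses, the resulting bounds are smaller and do not involve the non-convexity parameter of the penalty. We apply them to the Stein, least squares, von Neumann and D-trace losses.

**Keywords:** non-convex penalty; restricted strong convexity; sparse precision matrix.

## 1 Introduction

A high-dimensional structural vector autoregression can be estimated through the precision matrix of its current and lagged values. Poignard and Asai (2021) do so by combining a Bregman divergence with the LASSO, SCAD or MCP penalty. The criterion may be non-convex, so guarantees are needed for all of its stationary points. Their main theorem, Theorem 3.1, gives

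$$
\|\widehat\theta-\theta_0\|_2\le\frac{6\lambda\sqrt{k_0}}{4\alpha_1-3\mu},\qquad
\|\widehat\theta-\theta_0\|_1\le\frac{6(16\alpha_1-9\mu)}{(4\alpha_1-3\mu)^2}\,\lambda k_0. \tag{1}
$$

Here $\lambda$ is the regularization parameter, $k_0$ the number of non-zero parameters, $\alpha_1$ the curvature of the loss and $\mu$ the non-convexity of the penalty. For the proof they refer to Poignard and Fermanian (2022).

The statement is a variant of Theorem 1 of Loh and Wainwright (2015), whose $\ell_1$ bound is $24\lambda k_0/(4\alpha_1-3\mu)$. Their argument converts the subgradient of the penalty into a difference of penalty values. It then uses subadditivity and a lemma on the $k_0$ largest coordinates of the error to reach a cone condition. Li, Wu, Li, Wang and Yao (2019) follow a similar route. The shortest related proof we know is that of Takbiri (2026, Theorem 3), which avoids sorting the coordinates but still passes through penalty values and a cone condition. It requires $\mu<\alpha_1$ and has $\alpha_1-\mu$ in its denominators, so it does not give (1).

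In this paper, we prove (1) directly from the derivative $p'$ of the penalty. More precisely, the hypothesis $\frac34\mu\le\alpha_1$ gives, for all $x>0$,

$$
\alpha_1x+p'(x)\ \ge\ \tfrac34\{\mu x+p'(x)\}\ \ge\ \tfrac34\lambda .
$$

Thus, on each coordinate outside the true support, curvature and penalty together act at least as strongly as a LASSO penalty of level $\frac34\lambda$. The noise level is only $\frac38\lambda$. All that remains is to bound one quadratic on each of the $k_0$ other coordinates. Our contributions are this proof and the sharper bounds it yields.

Two ingredients come from earlier work. The first step of our proof, which localizes the error and absorbs the tolerance term, is that of Loh and Wainwright (2015). The minimum of $x+p'(x)$ is the threshold of univariate penalized least squares in Antoniadis and Fan (2001) and Fan and Li (2001). For linear regression, Zhang and Zhang (2012) use a related threshold to study global minimizers, and Feng and Zhang (2019) analyse local solutions through the subgradients of the penalty. We have not found the argument given here, or its $\mu$-free bounds, in the literature.

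Section 2 sets out the framework. Section 3 states the error bounds, and Section 4 compares them numerically with (1). Section 5 records the properties of $p'$ that we use, and Section 6 contains the proofs.

**Notations.** For a vector, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. For a symmetric matrix $A$, $\|A\|_F$ is the Frobenius norm, $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$ are the extreme eigenvalues, and $\mathrm{vec}(A)$ stacks the columns. The sample size is $T$, the number of parameters is $q$, and $\rho=\sqrt{\log(q)/T}$.

## 2 Framework

Fix $\lambda,R>0$, a convex set $\Omega\subseteq\{\theta\in\mathbb R^q:\|\theta\|_1\le R\}$ and a differentiable loss $\mathbb L_T$. We study the problem

$$
\min_{\theta\in\Omega}\Big\{\mathbb L_T(\theta)+\sum_{i=1}^q p(\theta_i)\Big\}. \tag{2}
$$

In Poignard and Asai (2021), $q=d^2$, $\theta=\mathrm{vec}(\Theta)$, and $\Omega$ consists of the positive definite $d\times d$ matrices with $\|\theta\|_1\le R$. They write $\lambda_T$ for $\lambda$ and $p(\lambda_T,\cdot)$ for $p$.

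**Assumption 1.** *The true parameter $\theta_0$ belongs to $\Omega$. Its support $\mathcal A=\{i:\theta_{0,i}\neq0\}$ has $k_0$ elements.*

Feasibility of $\theta_0$ is implicit in their theorem. It is explicit in their corollaries and in Loh and Wainwright (2015).

**Assumption 2.** *The penalty $p:\mathbb R\to\mathbb R$ is $\mu$-amenable for some $\mu\ge0$, that is:*

*(i) $p$ is even and $p(0)=0$;*

*(ii) $p$ is non-decreasing on $[0,\infty)$;*

*(iii) $p(x)/x$ is non-increasing on $(0,\infty)$;*

*(iv) $p$ is differentiable away from $0$;*

*(v) $p'(x)\to\lambda$ as $x\downarrow0$;*

*(vi) $p(x)+\mu x^2/2$ is convex.*

**Assumption 3.** *Restricted strong convexity (RSC) holds at $\theta_0$ with constants $\alpha_1,\alpha_2>0$ and $\tau_1,\tau_2\ge0$. That is, whenever $\theta_0+\Delta\in\Omega$, the quantity $E(\Delta)=\langle\nabla\mathbb L_T(\theta_0+\Delta)-\nabla\mathbb L_T(\theta_0),\Delta\rangle$ satisfies*

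$$
E(\Delta)\ge\alpha_1\|\Delta\|_2^2-\tau_1\rho^2\|\Delta\|_1^2\quad\text{if }\|\Delta\|_2\le1, \tag{3}
$$

$$
E(\Delta)\ge\alpha_2\|\Delta\|_2-\tau_2\rho\|\Delta\|_1\quad\text{if }\|\Delta\|_2\ge1. \tag{4}
$$

A *subgradient* of the penalty at $\widehat\theta$ is a vector $z$ with $z_i=p'(\widehat\theta_i)$ if $\widehat\theta_i\ne0$ and $|z_i|\le\lambda$ otherwise. A point $\widehat\theta\in\Omega$ is *stationary* if, for each $\theta\in\Omega$, some subgradient $z$ at $\widehat\theta$ satisfies

$$
\langle\nabla\mathbb L_T(\widehat\theta)+z,\ \theta-\widehat\theta\rangle\ge0. \tag{5}
$$

This includes the usual definition, in which one $z$ serves for all $\theta$. Every local minimizer of (2) is stationary, as one sees by taking the one-sided derivative in the direction $\theta-\widehat\theta$.

## 3 Error bounds

### 3.1 General loss

The following statement has the hypotheses of Theorem 3.1 of Poignard and Asai (2021) and a stronger conclusion.

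**Theorem 3.1.** *Let Assumptions 1–3 hold with $\frac34\mu\le\alpha_1$, and suppose that*

$$
4\max\big\{\|\nabla\mathbb L_T(\theta_0)\|_\infty,\ \alpha_2\rho\big\}\le\lambda\le\frac{\alpha_2}{6R},\qquad
T\ge\frac{16R^2\max\{\tau_1^2,\tau_2^2\}}{\alpha_2^2}\log(q). \tag{6}
$$

*Then every stationary point $\widehat\theta$ of (2) satisfies*

$$
\|\widehat\theta-\theta_0\|_2\le\frac{11}{8}\,\frac{\lambda\sqrt{k_0}}{\alpha_1},\qquad
\|\widehat\theta-\theta_0\|_1\le\frac{49}{24}\,\frac{\lambda k_0}{\alpha_1}. \tag{7}
$$

**Remark.** (i) The bounds (7) imply (1), as well as the $\ell_1$ bound of Loh and Wainwright (2015). Indeed, when $4\alpha_1>3\mu$,

$$
\frac{11}{8\alpha_1}<\frac{6}{4\alpha_1}\le\frac{6}{4\alpha_1-3\mu},\qquad
\frac{49}{24\alpha_1}<\frac{24}{4\alpha_1-3\mu}\le\frac{6(16\alpha_1-9\mu)}{(4\alpha_1-3\mu)^2}.
$$

When $4\alpha_1=3\mu$, the bounds (1) are void and (7) still holds.

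(ii) Under (6), some restriction on $\mu$ is necessary. Let $\Omega$ be the unit $\ell_1$ ball, $\theta_0=0$, $\lambda=1/6$ and $T$ large. Put $v=(\lambda/4,0,\dots,0)^\top$ and $\mathbb L_T(\theta)=\frac12\|\theta-v\|_2^2$, so that $\alpha_1=\alpha_2=1$ and $\tau_1=\tau_2=0$. For the MCP with $p'(x)=(\lambda-4x)_+$ on $x>0$, the point $v\ne\theta_0$ is stationary although $k_0=0$.

The restriction on $\mu$ can, however, be exchanged for a larger $\lambda$.

**Proposition 3.2.** *Let $\kappa\in(0,1]$. In Theorem 3.1, replace $\frac34\mu\le\alpha_1$ by $\frac34\kappa\mu\le\alpha_1$, and replace the factor $4$ in (6) by $4/\kappa$. Then (7) holds with its $\ell_1$ bound divided by $\kappa$.*

### 3.2 Precision matrix losses

Let $\Theta_0$ be the true precision matrix and $\widehat S$ the sample covariance matrix, assumed positive definite. Write $W=\widehat S^{-1}$ and $s=\lambda_{\min}(W)$, and let $\Omega$ consist of symmetric positive definite matrices. The table lists the losses of Poignard and Asai (2021), up to additive constants, each with a curvature function $h$.

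| Loss | $\mathbb L_T(\Theta)$ | $h(m)$ |
|---|---|---|
| Stein, $\frac12\le\eta\le1$ | $(1-2\eta)\log\det\Theta+\mathrm{tr}\{\eta\widehat S\Theta+(1-\eta)W\Theta^{-1}\}$ | $(2\eta-1)m^{-2}+2(1-\eta)sm^{-3}$ |
| Least squares | $\mathrm{tr}\{(\Theta-W)^2\}$ | $2$ |
| von Neumann, $0\le\eta\le1$, $\nu>0$ | $\nu^{-1}\mathrm{tr}\{(1-2\eta)\Theta+\eta\Theta(\log\Theta-\log W)-(1-\eta)W\log\Theta\}$ | $\nu^{-1}\{\eta m^{-1}+(1-\eta)sm^{-2}\}$ |
| D-trace | $\frac12\mathrm{tr}(\Theta^2\widehat S)-\mathrm{tr}(\Theta)$ | $\lambda_{\min}(\widehat S)$ |

**Corollary 3.3.** *Take a loss from the table and set $\alpha=h(\lambda_{\max}(\Theta_0)+1)$. Let Assumptions 1 and 2 hold with $\frac34\mu\le\alpha$, and suppose that*

$$
4\max\{\|\nabla\mathbb L_T(\theta_0)\|_\infty,\ \alpha\rho\}\le\lambda\le\frac{\alpha}{6R}.
$$

*Then every stationary point $\widehat\Theta$ satisfies*

$$
\|\widehat\Theta-\Theta_0\|_F\le\frac{11\lambda\sqrt{k_0}}{8\alpha},\qquad
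\|\mathrm{vec}(\widehat\Theta-\Theta_0)\|_1\le\frac{49\lambda k_0}{24\alpha}.
$$

**Remark.** (i) These values of $\alpha$ agree with Corollaries 3.3, 3.4, 3.5(ii) and 3.6 of Poignard and Asai (2021). For the von Neumann loss with $\eta=1$, we obtain $\lambda_{\max}(\Theta_0)+1$ where they have $d$. For the Stein loss we treat only $\eta\ge\frac12$, where it is convex.

(ii) Like the original theorem, all our statements are deterministic. Any lower bound on the probability of their hypotheses carries over to their conclusions. The concentration inequalities and support recovery results of that paper are separate from its Theorem 3.1, and we neither use nor reprove them.

## 4 A numerical illustration

We evaluate the coefficients of $\lambda\sqrt{k_0}$ and $\lambda k_0$ in (1) and (7) at three of the MCP calibrations reported in Subsection 4.1 of Poignard and Asai (2021). The values are rounded.

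| Loss | $\alpha_1$ | $\mu$ | $\ell_2$ in (1) | $\ell_2$ in (7) | $\ell_1$ in (1) | $\ell_1$ in (7) |
|---|---|---|---|---|---|---|
| Least squares | 2 | 0.05 | 0.76 | 0.69 | 3.07 | 1.02 |
| Stein | 0.104 | 0.05 | 22.6 | 13.2 | 103 | 19.6 |
| von Neumann | 0.00815 | 0.01 | 2308 | 169 | 35858 | 251 |

The gain is largest for the von Neumann loss, where $4\alpha_1-3\mu$ nearly vanishes.

## 5 Technical appendix

We use the penalty only through the following standard facts.

**Lemma 5.1.** *Under Assumption 2, $0\le p'(x)\le\lambda$ and $\mu x+p'(x)\ge\lambda$ for all $x>0$.*

*Proof.* By (ii), $p'(x)\ge0$. By (vi), $\mu x+p'(x)$ is non-decreasing, and by (v) it tends to $\lambda$ as $x\downarrow0$. By (iii), $p'(x)\le p(x)/x\le\lim_{y\downarrow0}p(y)/y$. This limit is $\lambda$ by (v) and the mean value theorem, since $p(0)=0$ and $p$ is continuous by (vi). □

## 6 Proofs

*Proof of Theorem 3.1.* Put $\Delta=\widehat\theta-\theta_0$ and $x_i=|\Delta_i|$, and let $z$ satisfy (5) with $\theta=\theta_0$. We have $\|z\|_\infty\le\lambda$ by Lemma 5.1, and $\|\Delta\|_1\le2R$ by feasibility. The condition on $T$ says that $2R\tau_j\rho\le\alpha_2/2$ for $j=1,2$.

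**Step 1: the basic inequality.** By (5) and (6),

$$
E(\Delta)+\langle z,\Delta\rangle\le-\langle\nabla\mathbb L_T(\theta_0),\Delta\rangle\le\tfrac14\lambda\|\Delta\|_1. \tag{8}
$$

If $\|\Delta\|_2\ge1$, then (4), (8) and (6) give the contradiction

$$
\alpha_2\le E(\Delta)+\tau_2\rho\|\Delta\|_1\le2R\big(\tfrac54\lambda+\tau_2\rho\big)\le\tfrac5{12}\alpha_2+\tfrac12\alpha_2<\alpha_2 .
$$

So (3) applies, and its last term satisfies $\tau_1\rho^2\|\Delta\|_1^2\le\frac12\alpha_2\rho\|\Delta\|_1\le\frac18\lambda\|\Delta\|_1$. Combining this with (8), we obtain

$$
\sum_{i=1}^q\big(\alpha_1x_i^2+z_i\Delta_i\big)\le\tfrac38\lambda\|\Delta\|_1. \tag{9}
$$

**Step 2: summing over the coordinates.** If $i\in\mathcal A$, then $z_i\Delta_i\ge-\lambda x_i$. If $i\notin\mathcal A$, then $\Delta_i=\widehat\theta_i$, so $z_i\Delta_i=x_ip'(x_i)\ge0$, where the product is read as $0$ when $x_i=0$. For $i\notin\mathcal A$, Lemma 5.1 and $\alpha_1\ge\frac34\mu$ therefore give

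$$
\alpha_1x_i^2+z_i\Delta_i\ge\tfrac34\big\{\mu x_i^2+x_ip'(x_i)\big\}\ge\tfrac34\lambda x_i. \tag{10}
$$

The left side of (9) is thus at least $\frac34\lambda\|\Delta\|_1-\sum_{i\in\mathcal A}\big(\frac74\lambda x_i-\alpha_1x_i^2\big)$. Since $cx-\alpha_1x^2\le c^2/(4\alpha_1)$ for all real $c$ and $x$, it follows that

$$
\tfrac38\lambda\|\Delta\|_1\le\sum_{i\in\mathcal A}\big(\tfrac74\lambda x_i-\alpha_1x_i^2\big)\le\frac{49\lambda^2k_0}{64\alpha_1}. \tag{11}
$$

This is the $\ell_1$ bound. Now drop from (9) the non-negative terms $z_i\Delta_i$ with $i\notin\mathcal A$, and use the first inequality of (11):

$$
\alpha_1\|\Delta\|_2^2\le\tfrac38\lambda\|\Delta\|_1+\lambda\sum_{i\in\mathcal A}x_i\le\sum_{i\in\mathcal A}\big(\tfrac{11}4\lambda x_i-\alpha_1x_i^2\big)\le\frac{121\lambda^2k_0}{64\alpha_1}. \tag{12}
$$

This is the $\ell_2$ bound. □

*Proof of Proposition 3.2.* Both $\|\nabla\mathbb L_T(\theta_0)\|_\infty$ and $\alpha_2\rho$ are now at most $\kappa\lambda/4$. Step 1 therefore gives (9) with right side $\frac38\kappa\lambda\|\Delta\|_1$. Inequality (10) holds with $\frac34\kappa$ in place of $\frac34$. Since $1+\frac34\kappa\le\frac74$, inequalities (11) and (12) follow with $\frac38\kappa\lambda\|\Delta\|_1$ in place of $\frac38\lambda\|\Delta\|_1$ and no other change. □

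*Proof of Corollary 3.3.* It suffices to verify Assumption 3 with $\alpha_1=\alpha_2=\alpha$ and $\tau_1=\tau_2=0$. Let $\Theta$ be positive definite, $m=\lambda_{\max}(\Theta)$, and $\Gamma$ symmetric. Write $H(\Theta,\Gamma)$ for the second derivative of $u\mapsto\mathbb L_T(\Theta+u\Gamma)$ at $0$. We first show that

$$
H(\Theta,\Gamma)\ge h(m)\|\Gamma\|_F^2. \tag{13}
$$

For least squares $H=2\|\Gamma\|_F^2$, and for the D-trace loss $H=\mathrm{tr}(\Gamma\widehat S\Gamma)$, so (13) holds in both cases.

For the other two losses, put $G_t=(\Theta+tI)^{-1}$ for $t\ge0$. Positive semi-definite matrices $P,Q$ satisfy $\mathrm{tr}(P\Gamma Q\Gamma)\ge\lambda_{\min}(P)\lambda_{\min}(Q)\|\Gamma\|_F^2$. Hence

$$
a_t:=\mathrm{tr}(G_t\Gamma G_t\Gamma)\ge\frac{\|\Gamma\|_F^2}{(m+t)^2},\qquad
b_t:=\mathrm{tr}(G_tWG_t\Gamma G_t\Gamma)\ge\frac{s\|\Gamma\|_F^2}{(m+t)^3}.
$$

For the Stein loss, $H=(2\eta-1)a_0+2(1-\eta)b_0$, which gives (13). For the von Neumann loss, we use $\nabla\,\mathrm{tr}(\Theta\log\Theta)=\log\Theta+I$ and $\log\Theta=\int_0^\infty\{(1+t)^{-1}I-G_t\}\,dt$ to get

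$$
H=\nu^{-1}\int_0^\infty\{\eta a_t+2(1-\eta)b_t\}\,dt .
$$

Integrating the two lower bounds gives (13).

Finally, let $\Theta_0+\Gamma\in\Omega$ with $\Gamma\ne0$, and set $u_0=\min\{1,1/\|\Gamma\|_F\}$. For $0\le u\le u_0$ we have $\lambda_{\max}(\Theta_0+u\Gamma)\le\lambda_{\max}(\Theta_0)+1$. Since $h$ is positive and non-increasing, (13) yields

$$
E(\mathrm{vec}(\Gamma))=\int_0^1H(\Theta_0+u\Gamma,\Gamma)\,du\ge\alpha u_0\|\Gamma\|_F^2=\alpha\min\{\|\Gamma\|_F^2,\|\Gamma\|_F\}.
$$

This proves (3) and (4), and Theorem 3.1 applies. □
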